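# Memory Lower Bounds for Distributed Augmented Lagrangian Methods over Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Ahn proposed a fixed-step augmented Lagrangian method for constraint-coupled optimization over time-varying digraphs. They state that its dual gaps are summable, giving an $O(1/k)$ rate, if the costs are strongly convex and the penalty is small relative to the dual smoothness constant $L$. We determine the memory needed for such a bound to hold independently of $L$ and of the dimension. We consider methods in which all agents run the same linear constant-coefficient recursion, communicate through doubly stochastic weights, and solve one subproblem per iteration. Under a mild nondegeneracy condition, any such method must store the running sum of its multipliers, a quantity that generally diverges. Otherwise it loses at least a factor of order $\sqrt{\log K}$ over $K$ iterations, even for four agents whose symmetric weights vary arbitrarily little. With two stored vectors per agent, every such method fails on some quadratic problem over a fixed digraph. Conversely, given a bound on the mixing time, three stored vectors and one transmitted vector suffice for every penalty and every convex problem with a saddle point and solvable subproblems. We also give a counterexample to the original convergence theorem.

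## I. Introduction

In economic dispatch and related tasks, agents with private costs must meet shared constraints while talking only to their neighbors. The augmented Lagrangian method suits these problems because it works with every penalty parameter and needs neither smoothness nor strong convexity [2].

On a fixed undirected graph, this robustness survives decentralization [3], [4]. On time-varying graphs, the methods known to us give something up. They use diminishing steps [5], steps tuned to a smoothness constant [6], a growing number of communication rounds per iteration [7], or Lipschitz objectives and iteration-dependent parameters [8].

Kim and Ahn [1] proposed a particularly economical scheme. Each agent stores a multiplier and an allocation, solves one augmented Lagrangian subproblem, and transmits one dual vector. Their Theorem 1 states that the dual gaps have a bounded sum if the costs are strongly convex, the constraints are Lipschitz, and the penalty satisfies $\rho<1/(2L)$. That statement is false as it stands (Section IV). It nevertheless raises a natural question: can a method of this kind have summable gaps with no reference to $L$, as the centralized method does?

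Existing impossibility results do not answer this. Sundararajan, Van Scoy and Lessard showed that one stored vector is insufficient in a class of distributed gradient methods [9]. Ryu [10] and Malitsky and Tam [11] found the minimal memory of resolvent splittings whose communication pattern is fixed by the designer. Particular algorithms are known to fail on directed [12] or switching [13] graphs.

We answer the question for the linear methods defined in Section II.

- First, a linear method that does not repeat its first step must store the running sum of its multipliers, or else lose at least a factor of order $\sqrt{\log K}$ (Theorem 1). This holds for every memory size and every fixed number of communication rounds. In particular, no convergent fixed-point iteration in this class has the desired bound.
- Second, every linear method with two stored vectors fails on some strongly convex quadratic problem with three agents (Theorem 2).
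- Third, given a mixing time $\chi$, a method with three stored vectors and one message has gap sum $O(\chi)$ for every penalty (Theorem 3). It needs only convexity, a saddle point and solvable subproblems. Hence the minimal memory is exactly three.

Section II gives the model and the algorithm, Section III the results, and Section IV an example. Section V concludes, and the appendices prove Theorem 1.

*Notation:* Bold symbols stack the agents' vectors, and $N\times N$ matrices act on the agent index. We write $J=1_N1_N^T/N$ and $\mathbf y_\perp=(I-J)\mathbf y$. The projection onto $\mathcal K$ is $\mathcal P_{\mathcal K}$. The transform of a sequence is $\tilde y(z)=\sum_{k\ge0}y^kz^{-k}$. We identify $\mathbb C$ with $\mathbb R^2$.

## II. Problem, Algorithm, and Assumptions

The $N$ agents solve

$$\min_{\mathbf x}\ f(\mathbf x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad \sum_i(A_ix_i-b_i)=0,\quad \sum_i g_i(x_i)\le0, \tag{1}$$

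with $p$ equalities and $q$ inequalities. Put $G_i(x)=(A_ix-b_i,\,g_i(x))$ and $\mathcal K=\mathbb R^p\times\mathbb R^q_+$. Given a penalty $\rho>0$ and a *center* $c$, the *local step* of agent $i$ returns

$$x\in\arg\min_{x'}\Big\{f_i(x')+\tfrac1{2\rho}\|\mathcal P_{\mathcal K}(c+\rho G_i(x'))\|^2\Big\},\quad \zeta=\mathcal P_{\mathcal K}(c+\rho G_i(x)),\quad r=\frac{\zeta-c}{\rho}. \tag{2}$$

**Assumption 1 (Convexity).** Each $f_i$ is proper, closed and convex, and each component of $g_i$ is finite and convex. The Lagrangian of (1) has a saddle point $(\mathbf x^*,\zeta^*)$, and the minima in (2) are attained.

**Assumption 2 (Weight matrices).** The matrices $W^k$ are doubly stochastic, and $\|W^{k+t-1}\cdots W^k-J\|\le\sigma_t$ for all $k\ge0$ and $t\ge1$. With $\sigma_0=1$, the *mixing time* $\chi=\sum_{t\ge0}\sigma_t$ is finite.

For example, if $\|W^k-J\|\le\sigma<1$ for all $k$, one can take $\chi=1/(1-\sigma)$.

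### A. Problem Reformulation

Let $\psi_i(\zeta)=\inf_x\{f_i(x)+\langle\zeta,G_i(x)\rangle\}$ on $\mathcal K$, and $\psi_i=-\infty$ elsewhere. The optimality condition of (2) says that $x$ minimizes $f_i+\langle\zeta,G_i\rangle$. Moreover, $r-G_i(x)$ lies in $\{0\}\times\mathbb R_+^q$ and is orthogonal to $\zeta$. Therefore

$$\psi_i(\zeta)=f_i(x)+\langle\zeta,r\rangle,\qquad \psi_i(\zeta')\le f_i(x)+\langle\zeta',r\rangle\quad\text{for all }\zeta'. \tag{3}$$

Thus the *allocation* $r$ is a supergradient of $\psi_i$ at $\zeta$. The optimal allocations $r_i^*=G_i(x_i^*)-\frac1N\sum_jG_j(x_j^*)$ sum to zero, and $(x_i^*,\zeta^*,r_i^*)$ also satisfies (3). Define

$$\Gamma^k=\sum_i\big[\psi_i(\zeta^*)+\langle r_i^*,\zeta_i^k-\zeta^*\rangle-\psi_i(\zeta_i^k)\big],\qquad R^2=\frac N\rho\|\zeta^*\|^2+\rho\|\mathbf r^*\|^2. \tag{4}$$

Here $\Gamma^k$ is the gap summed in [1, Theorem 1], and $R$ is the distance of the solution from a zero start. By (3),

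$$0\le\Gamma^k\le-\langle\mathbf r^k-\mathbf r^*,\boldsymbol\zeta^k-\boldsymbol\zeta^*\rangle. \tag{5}$$

We ask for the bound

$$\sum_{k\ge0}\Gamma^k\le CR^2, \tag{6}$$

where $C$ may depend on the method and the network, but not on the instance of (1).

### B. Algorithm Development

A *linear method with memory $n$* stores $\xi_i\in(\mathbb R^{p+q})^n$ at agent $i$ and runs

$$\mathbf c^k=\mathsf C(W^k)\boldsymbol\xi^k,\qquad \boldsymbol\zeta^k=\mathbf c^k+\rho\mathbf r^k,\qquad \boldsymbol\xi^{k+1}=\mathsf A(W^k)\boldsymbol\xi^k+\mathsf B(W^k)\mathbf r^k, \tag{7}$$

from $\boldsymbol\xi^0=0$, where $r_i^k$ comes from the local step at $c_i^k$. Here $\mathsf A,\mathsf B,\mathsf C$ are real matrix polynomials of sizes $n\times n$, $n\times1$ and $1\times n$. If $\mathsf A(w)=\sum_tw^t\mathsf A_t$, then $\mathsf A(W)=\sum_tW^t\otimes\mathsf A_t\otimes I_{p+q}$, and likewise for $\mathsf B$ and $\mathsf C$.

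Any fixed number of messages and rounds per iteration is allowed. The coefficients may be tuned to $N$ and to the network class, but not to the instance. Edge variables, agent-dependent or time-dependent coefficients, and nonlinear rules are outside this model.

The method is *non-idling* if $\mathsf C(1)\mathsf B(1)\ne0$. This only excludes methods in which a lone agent always repeats its first subproblem at the second iteration. The method is *accumulating* if there is $\ell\in\mathbb R^n$ such that, in every run,

$$\ell^T\xi_i^k=\sum_{j<k}\zeta_i^j\qquad\text{for all }i,k.$$

The method of [1] is non-idling and has memory two:

$$\mathbf c^k=\hat{\boldsymbol\zeta}^k-\rho\mathbf v^k,\qquad \hat{\boldsymbol\zeta}^{k+1}=W^k\boldsymbol\zeta^k,\qquad \mathbf v^{k+1}=\mathbf v^k+\gamma(I-W^k)\boldsymbol\zeta^k. \tag{8}$$

Our method starts from the relaxed Douglas–Rachford iteration [14],

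$$\mathbf c^{k+1}=\mathbf c^k+\theta(\rho J\mathbf r^k-\boldsymbol\zeta^k_\perp), \tag{9}$$

which needs exact averages. We instead mix a cumulative sum, a device familiar from distributed dual averaging [15]. Averaging errors then perturb the center without adding up over time.

**Algorithm 1.** Start from $\hat\zeta_i^0=v_i^0=m_i^0=0$. At iteration $k$, agent $i$ performs the local step at $c_i^k=\hat\zeta_i^k-\rho v_i^k$ and transmits $m_i^k$. The agents then update

$$\begin{aligned}\hat{\boldsymbol\zeta}^{k+1}&=\hat{\boldsymbol\zeta}^k+\theta(\boldsymbol\zeta^k-\hat{\boldsymbol\zeta}^k),\\ \mathbf v^{k+1}&=\mathbf v^k+\rho^{-1}(\mathbf m^k-W^k\mathbf m^k),\\ \mathbf m^{k+1}&=W^k\mathbf m^k+\theta(2\boldsymbol\zeta^k-\hat{\boldsymbol\zeta}^k).\end{aligned} \tag{10}$$

As in [1], the only message is one vector built from multipliers.

## III. Convergence Analysis

Along a common eigenvector of the $W^k$, with eigenvalues $w_k$, the equations (7) reduce to the *mode system*

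$$\zeta^k=\mathsf C(w_k)\xi^k+\rho r^k,\qquad \xi^{k+1}=\mathsf A(w_k)\xi^k+\mathsf B(w_k)r^k. \tag{11}$$

For constant $w$, its transfer function is $H_w(z)=\rho+\mathsf C(w)(zI-\mathsf A(w))^{-1}\mathsf B(w)$.

A *quadratic instance* has $A_i=I$, $q=0$, and positive definite quadratic forms $f_i$. On such an instance, $\zeta_i=-\nabla f_i(x_i)$ and $r_i=x_i-b_i$. A method *solves* it if $\zeta_i^k\to\zeta^*$ for all $i$, or equivalently if $\mathbf x^k\to\mathbf x^*$.

**Lemma 1.** Let $W$ be doubly stochastic, and let $We=we$, where $e\in\mathbb C^N$, $|e_i|=1$ and $\sum_ie_i=0$. Suppose a linear method solves every quadratic instance when $W^k\equiv W$. Then $H_1$ has a simple pole and $H_w$ a simple zero at $z=1$, and

$$\kappa=\lim_{z\to1}\frac{H_w(z)}{(z-1)^2H_1(z)}$$

is real and positive. Moreover, for all $\epsilon,\nu>0$, the equation

$$F(z):=\frac{H_w(z)}{(1+H_w(z))(\nu+H_1(z))}=-\epsilon^2 \tag{12}$$

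has no root with $|z|>1$.

*Proof.* Take $f_i(x)=|x|^2/2$ on $\mathbb C$. If $b_i=-1$, then $r_i=1-\zeta_i$ and $\zeta^*=1$. The common multiplier has transform $\frac{H_1}{1+H_1}\frac z{z-1}$, so the final value theorem shows that $H_1$ has a pole at $1$. If $b_i=-e_i$, then $\zeta^*=0$, and the same argument gives $H_w(1)=0$. These two conditions also appear in [16].

Next, on $\mathbb C^2$, take

$$f_i(y_1,y_2)=\tfrac12|y_1/\epsilon+\bar e_iy_2|^2+\tfrac\nu2|y_1|^2. \tag{13}$$

If $x_i=(a_1,e_ia_2)$, then $-\nabla f_i(x_i)=(\alpha_1,e_i\alpha_2)$, where

$$\alpha_2=-(a_1/\epsilon+a_2),\qquad \alpha_1=\alpha_2/\epsilon-\nu a_1. \tag{14}$$

With $b_i=(0,e_i)$, both (2) and (7) preserve vectors of this form. Hence $\tilde\alpha_1=H_1\tilde a_1$ and $\tilde\alpha_2=H_w(\tilde a_2-\frac z{z-1})$. Elimination gives

$$\tilde a_1=-\frac{\epsilon F}{\epsilon^2+F}\,\frac z{z-1}.$$

Every nonzero root of (12) is a pole of $\tilde a_1$. Since $a_1^k$ converges, no root has modulus greater than one.

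Finally, write $F(\exp s)=\kappa' s^d(1+O(s))$ with $\kappa'\ne0$. The first paragraph gives $d\ge2$. By the inverse function theorem, each $d$th root $\varsigma$ of $-1/\kappa'$ yields a solution $s=\varsigma\epsilon^{2/d}(1+o(1))$ as $\epsilon\to0$. Some $\varsigma$ has positive real part unless $d=2$ and $\kappa'>0$. Thus the pole and the zero are simple, and $\kappa=\kappa'>0$. ∎

The main result follows.

**Theorem 1.** Let $0<\sigma<1$, and consider a non-idling linear method that is not accumulating. There are $c>0$ and an eventually periodic sequence of symmetric doubly stochastic $4\times4$ matrices, with positive entries and $\|W^k-J\|\le\sigma$, for which the following holds. For every sufficiently large $K$, some instance of (1) has $R>0$ and

$$\sum_{k<K}\Gamma^k\ \ge\ c\,R^2\sqrt{\log K}.$$

The instance has finite strongly convex costs, $O(\log K)$ equalities, no inequalities, and a unique saddle point.

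*Proof.* See Appendix II. ∎

**Remark 1.** The state of an accumulating method grows at least linearly whenever its multipliers converge to a nonzero limit. Thus a non-idling linear method violates (6) if its state is bounded on even one such run. The hard instances satisfy the assumptions of [1] on the problem, but their constant $L$ may depend on the method and on $K$. Methods tuned to a known $L$ are not ruled out.

**Theorem 2.** Let $\sigma>0$, and consider a linear method with memory at most two. There are a fixed doubly stochastic $3\times3$ matrix $W$, with positive entries and $\|W-J\|\le\sigma$, and a quadratic instance that the method does not solve. On it, $\sum_{k<K}\Gamma^k\ge cK$ for some $c>0$ and all large $K$.

*Proof.* We may assume $n=2$ and $\sigma<1/2$. Let $e$ list the three cube roots of unity. For complex $|w|\le\sigma$, put

$$W=J+\tfrac23\operatorname{Re}(w\,e\bar e^T). \tag{15}$$

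This matrix is doubly stochastic with positive entries, $We=we$, and $\|W-J\|=|w|$. Suppose the method solves every quadratic instance for all these matrices. The residue of $H_1$ is real, so Lemma 1 gives $H_w(1)=0$ and $H_w'(1)\in\mathbb R$ for all $|w|\le\sigma$.

Let $\Delta(z,w)=\det(zI-\mathsf A(w))$. The polynomial $\Delta H_w$ is quadratic in $z$, with leading coefficient $\rho$. It vanishes at $z=1$ for $|w|\le\sigma$, hence for all $w$. Therefore

$$H_w(z)=\frac{\rho(z-1)(z-\pi(w))}{\Delta(z,w)}$$

for a polynomial $\pi$. The pole of $H_1$ forces $\Delta(z,1)=(z-1)^2$ and $\pi(1)\neq1$.

For all but finitely many $w$ in the disc, we thus have $\pi(w)\neq1$. Then $H_w(1)=0$ gives $\Delta(1,w)\ne0$, and

$$H_w'(1)=\frac{\rho(1-\pi(w))}{\Delta(1,w)}.$$

This rational function has a pole at $w=1$. It is therefore nonconstant and cannot be real on an open set, a contradiction. The last claim follows from Lemma 4 in Appendix I. ∎

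We turn to Algorithm 1. Put

$$\mathbf s^k=\mathbf m^k-\hat{\boldsymbol\zeta}^k+\rho\mathbf v^k,\qquad E^k=\rho\|J\mathbf r^k\|^2+\rho^{-1}\|\boldsymbol\zeta_\perp^k\|^2.$$

By (10), $\mathbf s^{k+1}=\mathbf s^k+\theta\boldsymbol\zeta^k$, so the method is accumulating.

**Lemma 2.** Let Assumption 2 hold and $0<\theta\le1/(7\chi)$. Run (10) from zero with arbitrary $\mathbf r^k$ and $\boldsymbol\zeta^k=\hat{\boldsymbol\zeta}^k-\rho\mathbf v^k+\rho\mathbf r^k$. Fix a reference pair with $\boldsymbol\zeta'_\perp=0$ and $J\mathbf r'=0$, and define

$$\Pi^k=\langle\mathbf r^k-\mathbf r',\boldsymbol\zeta^k-\boldsymbol\zeta'\rangle,\qquad V^k=\rho^{-1}\big(\|J\hat{\boldsymbol\zeta}^k-\boldsymbol\zeta'\|^2+\|\mathbf s_\perp^k-\rho\mathbf r'\|^2\big).$$

Then, for every $K$,

$$\sum_{k<K}\Pi^k\ \ge\ \frac{V^K-V^0}{2\theta}+\frac12\sum_{k<K}E^k. \tag{16}$$

*Proof.* Since $J\mathbf v^k=0$, we have

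$$J\boldsymbol\zeta^k=J\hat{\boldsymbol\zeta}^k+\rho J\mathbf r^k,\qquad J\hat{\boldsymbol\zeta}^{k+1}=J\hat{\boldsymbol\zeta}^k+\theta\rho J\mathbf r^k.$$

Also $\rho\mathbf r^k=\boldsymbol\zeta^k+\mathbf s^k-\mathbf m^k$. Splitting $\Pi^k$ along $J$ and $I-J$ and expanding the squares gives

$$\Pi^k=\frac{V^{k+1}-V^k}{2\theta}+\Big(1-\frac\theta2\Big)E^k-\frac1\rho\langle\mathbf m_\perp^k,\boldsymbol\zeta_\perp^k\rangle. \tag{17}$$

Let $\|\mathbf y\|_K^2=\sum_{k<K}\|\mathbf y^k\|^2$. Unrolling (10) yields

$$\hat{\boldsymbol\zeta}^k=\theta\sum_{j<k}(1-\theta)^{k-1-j}\boldsymbol\zeta^j,\qquad \|\mathbf m_\perp^k\|\le\theta\sum_{j<k}\sigma_{k-1-j}\|2\boldsymbol\zeta_\perp^j-\hat{\boldsymbol\zeta}_\perp^j\|.$$

Young's convolution inequality gives $\|\hat{\boldsymbol\zeta}_\perp\|_K\le\|\boldsymbol\zeta_\perp\|_K$, and then

$$\|\mathbf m_\perp\|_K\le3\theta\chi\|\boldsymbol\zeta_\perp\|_K. \tag{18}$$

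Sum (17), apply the Cauchy–Schwarz inequality, and use $\theta/2+3\theta\chi\le1/2$. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\rho>0$ be arbitrary, and let $0<\theta\le1/(7\chi)$. Algorithm 1 satisfies

$$\sum_{k\ge0}\Big(\Gamma^k+\frac12E^k\Big)\le\frac{R^2}{2\theta}.$$

The averages $\bar{\mathbf x}^K=\frac1K\sum_{k<K}\mathbf x^k$ satisfy

$$|f(\bar{\mathbf x}^K)-f(\mathbf x^*)|\le\frac{2R^2}{\theta K},\qquad \Big\|\mathcal P_{\mathcal K}\Big(\sum_iG_i(\bar x_i^K)\Big)\Big\|\le\frac{2R\sqrt{N/\rho}}{\theta K}.$$

All $\zeta_i^k$ converge to a common dual solution. If the $f_i$ are strongly convex, then $\mathbf x^k\to\mathbf x^*$.

*Proof.* Use the reference $(\boldsymbol\zeta^*,\mathbf r^*)$, for which $V^0=R^2$. Then (5) and (16) give the first bound and $V^K\le R^2$. Consequently,

$$\theta\rho\Big\|\sum_{k<K}J\mathbf r^k\Big\|=\|J\hat{\boldsymbol\zeta}^K\|\le2\sqrt\rho R.$$

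By convexity, $\sum_iG_i(\bar x_i^K)\le\frac1K\sum_{k<K}\sum_ir_i^k$, with equality in the first $p$ coordinates. This proves the feasibility bound. The saddle point inequality and $\|\zeta^*\|\le R\sqrt{\rho/N}$ then give the lower bound on the objective error.

For the upper bound, (3) gives $f(\mathbf x^k)-f(\mathbf x^*)\le-\langle\mathbf r^k-\mathbf r^*,\boldsymbol\zeta^k\rangle$. Apply (16) with the reference $(0,\mathbf r^*)$, and then Jensen's inequality.

By the first bound and (18), $J\mathbf r^k$, $\boldsymbol\zeta_\perp^k$ and $\mathbf m_\perp^k$ are square summable. Hence $\boldsymbol\zeta^k-J\hat{\boldsymbol\zeta}^k\to0$ and $\rho\mathbf r^k-\mathbf s_\perp^k\to0$, so $(\boldsymbol\zeta^k,\mathbf r^k)$ is bounded. A cluster point consists of a common multiplier and supergradients that sum to zero, so that multiplier is dual optimal. Take this point as the reference. Then $\Pi^k\le0$, and (17) shows that $V^k$ is nonincreasing up to summable errors. Since a subsequence tends to zero, $V^k\to0$, and the multipliers converge.

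Finally, suppose $f_i$ is $\mu$-strongly convex. The $i$th term of $\Gamma^k$ is at least $f_i(x_i^*)+\langle\zeta_i^k,G_i(x_i^*)\rangle-\psi_i(\zeta_i^k)\ge\frac\mu2\|x_i^k-x_i^*\|^2$. ∎

**Remark 2.** With $\theta=1/(7\chi)$, the constant in (6) is $7\chi/2$. Linear dependence on $\chi$ is unavoidable under Assumption 2. Let two agents use $W^k=J$ at every $B$th iteration and $W^k=I$ otherwise, so that $\chi=B$. Take $f_i=x^2/2$, $A_i=1$, $b_1=0$ and $b_2=\pm2$. During the first $B-1$ iterations, agent 1 cannot tell whether $\zeta^*$ is $1$ or $-1$. For one of the signs, the gaps sum to at least $(B-1)/2$.

**Remark 3.** Theorem 1 cannot be proved with quadratic instances alone. Modify Algorithm 1 by feeding $\boldsymbol\zeta^k-\boldsymbol\zeta^{k-1}$ into (10) and setting $\mathbf c^k=\mathbf c^{k-1}+\hat{\boldsymbol\zeta}^k-\rho\mathbf v^k$, with zero values at time $-1$. Apply Lemma 2 to the increments, with zero reference. Monotonicity gives $\Pi^k\le0$ for $k\ge1$, so $\mathbf m_\perp^k\to0$ by (18). The centers obey (9) with the additive error $\mathbf m_\perp^{k+1}$. On a quadratic instance, (9) is an affine iteration that converges from every start to a unique fixed point, so vanishing errors do not affect its limit. This non-idling method therefore solves every quadratic instance with a bounded state. By Remark 1, it still violates (6).

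## IV. Numerical Example

The following example can be checked by hand. For method (8),

$$H_w(z)=\frac{\rho z(z-1)}{(z-w)(z-1)+\rho\gamma(1-w)z}.$$

Take $N=2$, $f_i=x^2/2$, $A_i=1$, $\mathbf b=(-1,1)$, and

$$W=\begin{bmatrix}1/6&5/6\\5/6&1/6\end{bmatrix}.$$

All assumptions of [1] hold, with $L=1$, and the second eigenvalue is $w=-2/3$. For the prescribed $\gamma=1/\rho$, the sequence $\zeta_1^k=-x_1^k$ has transform

$$\frac{\rho z^2}{(1+\rho)z^2-(\rho+2w)z+w}.$$

The denominator equals $2\rho-1$ at $z=-1$. For every $\rho<1/(2L)$, it therefore has a root below $-1$, and the iterates diverge. For $\rho=1/3$, that root is $-(3+\sqrt{41})/8\approx-1.175$.

This contradicts Theorems 1 and 2 of [1]. The proof there differentiates a quadratic form as though its nonsymmetric matrix $S_k$ were symmetric. On the same data, Algorithm 1 with $\rho=1/3$ and $\theta=1/21$ has $\sum_k\Gamma^k\le7$.

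No fixed retuning makes (8) work for all $L$. Indeed, $H_w'(1)=1/(\gamma(1-w))$. By Lemma 1, for all $\rho,\gamma>0$ and every nonsymmetric matrix (15), the method fails on some quadratic instance.

## V. Conclusion

For linear augmented Lagrangian methods on time-varying digraphs, a gap bound independent of the instance's smoothness and dimension requires three stored vectors. If the method is non-idling, its state must also contain the running sum of the multipliers. Algorithm 1 meets both requirements with one message per iteration. We do not know whether the factor $\sqrt{\log K}$ is sharp, or whether the non-idling condition can be removed from Theorem 1.

## Appendix I. Preliminaries for Proofs

### A. Convex Interpolation

We design trajectories first and costs afterwards, as in performance estimation [17]. Fix a method and a weight sequence. A *block* is a family of triples $(r_i^k,\zeta_i^k,\psi_i^k)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, indexed by $k\in\mathbb Z_+\cup\{*\}$, such that:

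- the signals for $k\ge0$ satisfy the linear equations (7);
- $\zeta_i^*$ does not depend on $i$, and $\sum_ir_i^*=0$.

The local step is not imposed. The *slack* of a block is

$$D_i(j,k)=\psi_i^k+\langle r_i^k,\zeta_i^j-\zeta_i^k\rangle-\psi_i^j.$$

Stacking blocks in separate coordinates and adding their values $\psi_i^k$ adds their slacks. Giving a block *weight* $\Lambda$ means multiplying its signals by $\sqrt\Lambda$ and its values by $\Lambda$. This multiplies its slack by $\Lambda$. If two triples are true data of a quadratic instance, then $D_i(j,k)=f_i(r_i^j-r_i^k)$.

**Lemma 3.** Suppose $D_i(j,k)>0$ for all $i$ and all distinct $j,k\in\mathcal I=\{0,\dots,K-1,*\}$. Then there is an instance with finite strongly convex costs, $A_i=I_d$, $b_i=0$ and $q=0$, whose unique saddle point is $(\mathbf r^*,\zeta^*)$. On it, the method reproduces the block for $k<K$, and $\Gamma^k=\sum_iD_i(k,*)$.

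*Proof.* For small $\mu>0$, define

$$f_i(x)=\max_{k\in\mathcal I}\Big\{\psi_i^k-\langle\zeta_i^k,x\rangle+\frac\mu2\|x-r_i^k\|^2\Big\}.$$

At $x=r_i^k$, piece $k$ exceeds piece $j$ by $D_i(j,k)-\frac\mu2\|r_i^j-r_i^k\|^2>0$. Hence $\nabla f_i(r_i^k)=-\zeta_i^k$ and $\psi_i(\zeta_i^k)=\psi_i^k$. The local step at $\zeta_i^k-\rho r_i^k$ therefore returns $r_i^k$, and induction on $k$ shows that the run follows the block. The index $*$ satisfies the optimality conditions. Uniqueness follows from strong convexity and differentiability at $r_i^*$. ∎

### B. Linear Recurrences

**Lemma 4.** If a linear method does not solve a quadratic instance under eventually periodic weights, then $\sum_{k<K}\Gamma^k\ge cK$ for some $c>0$ and all large $K$.

*Proof.* Along some residue class modulo the period, some coordinate of $\boldsymbol\zeta^k-\boldsymbol\zeta^*$ does not tend to zero. A tail of this subsequence obeys a constant-coefficient linear recurrence. Its minimal polynomial has the form $(z-\lambda)\pi(z)$ with $|\lambda|\ge1$. Applying $\pi$, evaluated at the shift operator, produces a nonzero geometric sequence of ratio $\lambda$. So every window of some fixed length contains a term bounded away from zero. Finally, $\Gamma^k$ is a positive definite quadratic form in $\boldsymbol\zeta^k-\boldsymbol\zeta^*$. ∎

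## Appendix II. Proof of Theorem 1

Let $e=(1,-1,1,-1)$ and $e'=(1,-1,-1,1)$. We use the matrices

$$W^k=J+\frac{w_k}4ee^T,\qquad w_k\in[0,\sigma].$$

The vectors $1_4$, $e$ and $e'$ have eigenvalues $1$, $w_k$ and $0$.

If the method fails on a quadratic instance for some eventually periodic $(w_k)$, Lemma 4 proves the theorem. Here $R>0$, since otherwise the zero state would be stationary and optimal. **Assume from now on that it solves all of them.** Then Lemma 1 applies with $w=0$. Positive constants $c,C$ depend only on the method and $\sigma$.

The proof stacks three kinds of blocks. A *driver* uses the switching weights to turn oscillations of size $1/k$ into a disagreement of constant sign. Its slack may be negative. *Oscillators* supply enough positive slack at late times, and a *starter* does so at early times.

### A. Deriving a biased mode

In the real mode system (11), substitute $r^k=t^k-\zeta^k$, where $t^k$ is a new input. Call the resulting system $\Sigma$. Since $\rho>0$, the inputs $r$ and $t$ determine each other.

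The input $t\equiv1$ describes the quadratic instance $f_i=x^2/2$, $b_i=-e_i$, for which $\zeta^*=0$. Its output thus tends to zero for every eventually periodic $(w_k)$. By shifts and linearity, the same holds for every finitely supported input.

Let $\mathcal R\subset\mathbb R^n$ be the span of the states reachable from zero. Let $\mathcal U\subset\mathcal R$ consist of the states whose output under $t\equiv0$ vanishes for every weight sequence. Both subspaces are invariant under $\Sigma$ with zero input.

For a finite word $\omega$ of weights, let $\mathcal U_\omega\subset\mathcal R$ consist of the states whose zero-input output vanishes during $\omega$. Choose a nonempty $\omega$ minimizing $\dim\mathcal U_\omega$, in analogy with homing sequences for automata. Extending $\omega$ cannot shrink $\mathcal U_\omega$, so its transition matrix $\Phi$ maps $\mathcal U_\omega$ into $\mathcal U$. Hence the class of $\Phi\xi$ in $\mathcal R/\mathcal U$ is a linear function of the outputs during $\omega$.

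Under endless repetition of $\omega$, the zero-input output from any $\xi\in\mathcal R$ tends to zero. It follows that $\Phi^m\to0$ on $\mathcal R/\mathcal U$, and these outputs decay geometrically. Define $\ell^T\xi$ to be minus their sum, and extend this functional to $\mathbb R^n$.

We claim that some finite run of $\Sigma$ from zero, of length $T$, has

$$\beta:=\sum_{k<T}\zeta^k-\ell^T\xi^T\ne0. \tag{19}$$

Otherwise, subtracting the identities for consecutive lengths would give

$$\ell^T(\mathsf A(w)-I)\xi=\mathsf C(w)\xi,\qquad \ell^T\mathsf B(w)=\rho\qquad(\xi\in\mathcal R,\ w\in[0,\sigma]).$$

These are polynomial identities, so they hold coefficient by coefficient. For the same reason, $\mathcal R$ contains every coefficient of $\mathsf B$ and is invariant under every coefficient of $\mathsf A$. Thus, in any run of (7), each coordinate of each agent's state lies in $\mathcal R$, and $\ell^T(\xi_i^{k+1}-\xi_i^k)=\zeta_i^k$. The method would be accumulating, which proves the claim.

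Changing the sign of the input if necessary, assume $\beta>0$. Continue the run in (19) with zero input and repetitions of $\omega$. Its total output is $\beta$.

Now repeat the first $P$ weights and inputs of this run periodically. On $\mathcal R/\mathcal U$, one period acts as $\xi\mapsto M_P\xi+\eta_P$, where $M_P\to0$ and $\eta_P\to0$ as $P\to\infty$. The output summed over one period is $\beta+o(1)+O(\|\xi\|)$, uniformly in $P$. For large $P$, the periodic system is therefore exponentially stable, and its periodic output $Y^k$ has mean $\bar Y>0$.

For constant $w=0$, the transfer function of $\Sigma$ is $S=H_0/(1+H_0)$. It is stable, because its impulse response tends to zero, and it has finitely many zeros. Choose $P$ to be a large prime such that $S$ vanishes at no $P$th root of unity other than $1$. The zero-mean sequence $\bar Y-Y^k$ is then the periodic response of $S$ to a real $P$-periodic input $\tau'^k$.

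Fix these periodic weights $(w_k)$, and write $\tau^k$ for the periodic input that produces $Y^k$.

### B. Constructing the blocks

For distinct indices $j,k$, write $u=\min(j,k)$, counting $*$ as $+\infty$.

**1) Driver.** Apply $\tau^k/(k+1)$ to $\Sigma$ with weights $w_k$, and $\tau'^k/(k+1)$ to $\Sigma$ with weights $0$. Call the outputs $y^k$ and $y'^k$. Both impulse responses decay geometrically, and $(k+1)/(j+1)\le k-j+1$ for $0\le j\le k$. Dominated convergence in the convolution sums gives

$$(k+1)y^k-Y^k\to0,\qquad (k+1)y'^k-(\bar Y-Y^k)\to0.$$

Place the two runs along $e$ and $e'$, so that $\boldsymbol\zeta^k=y^ke+y'^ke'$, and form $\mathbf r^k$ in the same way. All signals are $O(1/(k+1))$, and

$$\zeta_1^k=-\zeta_2^k=\frac{\bar Y+o(1)}{k+1}.$$

Set every value $\psi_i^k$, including $\psi_i^*$, to zero. Put $\zeta^*=0$ and $\mathbf r^*=\sqrt{\log K}\,(1,-1,0,0)$.

Every slack is at least $-C\sqrt{\log K}$. For $k\ne*$, we have $|D_i(j,k)|\le C/(u+1)^2$. Also, $D_i(j,*)=r_i^*\zeta_i^j\ge0$ for large $j$. Hence there is $k_0$, independent of $K$, such that

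$$D_i(j,k)\ge-\frac C{u^2}\quad(u\ge k_0),\qquad \sum_iD_i(k,*)\ge\frac{c\sqrt{\log K}}k\quad(k\ge k_0). \tag{20}$$

**2) Oscillators.** By Lemma 1 with $w=0$,

$$F(\exp s)=\kappa s^2\big(1+\kappa_1s+O(s^2)\big),\qquad\kappa>0.$$

The coefficient $\kappa_1$ is real. Since $H_1$ has a simple pole, it is a nonconstant affine function of $\nu$. Fix $\nu\in\{1,2\}$ with $\kappa_1\neq0$. For small $\epsilon$, equation (12) has a root $\lambda=\exp s$ with

$$s=\frac{\mathrm i\,\epsilon}{\sqrt\kappa}+\frac{\kappa_1}{2\kappa}\epsilon^2+O(\epsilon^3).$$

Lemma 1 forces $\kappa_1<0$. Consequently,

$$|\lambda|^m\ge c\quad(m\le\epsilon^{-2}),\qquad |1-\lambda^m|\ge c\epsilon\quad(m\ge1). \tag{21}$$

For the second bound, use $|1-\lambda^m|\ge\sin(m\operatorname{Im}s)$ when $m\operatorname{Im}s\le\pi/2$, and $|1-\lambda^m|\ge1-|\lambda|^m$ otherwise.

Define

$$\alpha_1=1,\qquad a_1=1/H_1(\lambda),\qquad \alpha_2=\epsilon(1+\nu a_1),\qquad a_2=-\alpha_2-a_1/\epsilon.$$

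These numbers satisfy (14), and (12) gives $\alpha_2=H_0(\lambda)a_2$. Moreover, $c\epsilon\le|a_1|\le C\epsilon$ and $|a_2|\le C$.

For $w=0,1$, write $H_w(z)=P_w(z^{-1})/Q_w(z^{-1})$ with coprime polynomials of degree at most $n$. Then $P_1(1)\ne0$ and $Q_0(1)\ne0$. Filtering any one-sided sequence by $Q_w$ and by $P_w$ produces an input–output pair of (11) from the zero state. Apply this to the sequences

$$\frac{\lambda^k}{P_1(1/\lambda)}\ \text{ for }w=1,\qquad \frac{a_2\lambda^k}{Q_0(1/\lambda)}\ \text{ for }w=0.$$

Place the results in two complex coordinates, along $1_4$ and $e'$ respectively. All signals are bounded uniformly in $k$ and in small $\epsilon$. For $k\ge n$,

$$r_i^k=\lambda^k(a_1,e_i'a_2),\qquad \zeta_i^k=\lambda^k(\alpha_1,e_i'\alpha_2).$$

Put $\psi_i^k=\frac12\langle r_i^k,\zeta_i^k\rangle$, and let the triple at $*$ be zero. Every slack is at least $-C$. For $k\ge n$ and $k=*$, the triples are true data of the cost (13), with $e'$ in place of $e$ and $b_i=0$. Writing $\lambda^*=0$, we obtain

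$$D_i(j,k)\ge\tfrac\nu2|a_1|^2|\lambda^j-\lambda^k|^2\qquad(u\ge n).$$

By (21), this is at least $c\epsilon^4$ when $n\le u\le\epsilon^{-2}$.

Stack these blocks for $\epsilon=2^{-l}$, $l_0\le l\le\lceil\log_4K\rceil$, where $l_0$ is a large constant. Increase $k_0$ to at least $\max(n,4^{l_0})$. For $k_0\le u<K$, the level $l=\lceil\log_4u\rceil$ has $u\le\epsilon^{-2}<4u$, and all other levels have nonnegative slack. Thus the stack satisfies

$$D_i(j,k)\ge\frac c{u^2}\quad(k_0\le u<K),\qquad D_i(j,k)\ge-C\log K\quad(u<k_0). \tag{22}$$

**3) Starter.** Take the true run on the scalar instance $f_i=x^2/(2h)$, $b_i=-h$, with $h>0$. Here $\zeta^*=1$ and $\mathbf r^*=0$, and all agents agree. The error $\delta^k=1-\zeta^k$ has transform $\frac1{1+hH_1}\frac z{z-1}$.

We have $H_1(z)=\rho+\mathsf C(1)\mathsf B(1)z^{-1}+\cdots$. Expanding in powers of $z^{-1}$ shows that $(1+h\rho)\delta^k$ is a polynomial in $h/(1+h\rho)$ of degree exactly $k$. Its leading coefficient is $(-\mathsf C(1)\mathsf B(1))^k$, which is nonzero because the method is non-idling.

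Hence, for all but countably many $h$, the $\delta^k$ are nonzero and pairwise distinct. Fix such an $h$. Since $\delta^k\to0=:\delta^*$, each of the first $k_0$ errors is isolated from all the others. The slack $\frac h2(\delta^j-\delta^k)^2$ is always nonnegative, and

$$D_i(j,k)\ge c\qquad(u<k_0). \tag{23}$$

### C. Bounding the aggregate gap

Stack the driver, the oscillators with weight $\Lambda_1$, and the starter with weight $\Lambda_2\log K$. By (20) and (22), a large constant $\Lambda_1$ makes every slack with $k_0\le u<K$ positive. By (23), a large constant $\Lambda_2$ then makes every slack with $u<k_0$ positive.

Lemma 3 gives a strongly convex instance with $O(\log K)$ equalities. Only the driver and the starter have nonzero data at $*$, so $0<R^2\le C\log K$. For $k\ge k_0$, the oscillators and the starter contribute nonnegatively to $\Gamma^k$. The earlier gaps are nonnegative as well. By (20), for large $K$,

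$$\sum_{k<K}\Gamma^k\ \ge\ c\sqrt{\log K}\sum_{k_0\le k<K}\frac1k\ \ge\ c'(\log K)^{3/2}\ \ge\ c''R^2\sqrt{\log K}.\qquad∎$$
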